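# Who Stays Unhappy? The Exact Long-Run Price of Sublinear Fair Regret in Online Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Saha, Yokoo and Low evaluate online fair division by *fair regret*, the loss against an oracle that greedily maximizes a weighted Gini function of the agents' total utilities. We ask what sublinear fair regret implies for the Gini welfare that the agents eventually accumulate. For i.i.d. items, binary utilities, and any positive, strictly decreasing, convex weights, we determine the worst-case ratio to the optimal welfare exactly. The ratio is the same for every policy with sublinear fair regret. For weights $\rho^{n-1}$ and $N\ge5$ agents it equals
$$\frac{1-\rho^N}{(1-\rho)(N-1+\rho)\,\rho^{N-2}}.$$
This is exponential in $N$, whereas uniformly random allocation has ratio at most $N$. We also give a threshold rule for which agents are served, and show that the exponential loss persists without noise and under Gaussian noise.

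## 1. Introduction

A platform that assigns arriving users to service providers wants a good total outcome without neglecting any provider. Verma et al. (2026) express this goal through a weighted Gini goodness function, which gives the $n$-th poorest agent weight $w_n$, typically $w_n=\rho^{n-1}$. Their algorithms learn unknown utilities and have sublinear fair regret. Thus they eventually do as well, round by round, as an oracle that maximizes the immediate increase in goodness.

Consider 50 providers and $\rho=0.85$, the value used in most of their experiments. The first provider always satisfies a user, and each of the others does so with probability $0.8$. The oracle sends *every* user to the first provider. The others are tied at zero, so any one of them who gained a unit would overtake the rest, and that unit would receive weight $w_{49}$ instead of $w_1$. Equalizing the utilities would give more than 300 times the goodness. This suggests a question: ***How much long-run welfare does sublinear fair regret guarantee, and which agents receive it?***

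An answer has to overcome three difficulties.

**① The kinks do not wash out.** Analyses of greedy allocation usually rely on the gradient of the objective settling down. Gini weights can change with every allocation, forever. We instead measure the time that the agents need to cross each utility level.

**② A policy influences its own benchmark.** Fair regret is evaluated on the policy's own history, so a few deliberate mistakes might steer the system to a better regime. Our hard instances rule this out for all policies.

**③ Noise breaks ties.** The example seems to depend on exact ties. We show that Gaussian noise creates near-ties at a positive fraction of utility levels, and that each costs regret to leave.

Our contributions are the following.

- **The exact price.** For binary utilities we give a formula for the worst-case welfare ratio, with a finite-time guarantee and instances that match it for every no-regret policy (Theorem 1, Corollary 1).
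- **Who is served.** We give conditions under which every no-regret policy equalizes one group and starves the rest. For generic constant values they determine both groups (Theorem 2).
- **Other noise models.** Starvation survives Gaussian noise, and the exponential rate of the price is the same in the binary, noiseless and Gaussian models (Theorems 3 and 4).

### 1.1 Related Work

**Fair regret.** Sim et al. (2021) use a one-step Gini benchmark in collaborative Bayesian optimization, and Verma et al. (2026) develop it for contextual fair division. The latter also ask how far a learner drifts from the oracle's own trajectory. Our question concerns the quality of the oracle itself, and it remains when there is nothing to learn.

**Greedy allocation.** For stochastic arrivals, the closest results are positive. Gradient scheduling is asymptotically optimal for smooth concave objectives (Stolyar, 2005). Yang et al. (2026) prove $\tilde O(1/T)$ average welfare regret for greedy allocation under every generalized mean with exponent in $(-\infty,1)$. Kapralov et al. (2013) obtain ratio $e/(e-1)$ for sums of valuations with diminishing returns. None of these covers Gini welfare. Banerjee et al. (2022) show that myopic Nash welfare maximization can lose a factor of order $N$, using adversarial arrivals.

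It is classical that coordinate ascent can stall at a kink (see Tseng, 2001). Without noise, comparing largest and smallest marginal gains, in the spirit of Conforti and Cornuéjols (1984), bounds our ratio by $w_1/w_N$. We know of no earlier exact ratio for greedy Gini allocation, or of a lower bound covering all policies with sublinear fair regret.

**Long-run Gini welfare.** Algorithms that target final welfare directly do approach the optimum (Agrawal and Devanur, 2014; Busa-Fekete et al., 2017), also with contexts (Do et al., 2023). The loss found here is therefore caused by the benchmark. One of our proofs uses smoothing (Nesterov, 2005), which Do and Usunier (2022) applied to Gini functions.

## 2. Problem setting

**Online fair division.** There are $N\ge2$ agents. The item in round $t$ has expected utilities $v_t\in[0,1]^N$, drawn i.i.d. from a distribution that we call the *instance*. In the contextual model, $v_{t,n}=f(x_{t,n})$. The policy selects an agent $n_t$, who collects $y_t=v_{t,n_t}+\xi_t$. We write $U_t$ for the vector of totals before round $t$, with $U_1=0$. Policies may be randomized, and may know $T$, the instance and $v_t$.

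Given the past, the item and the choice, $\xi_t$ is centered and $R$-sub-Gaussian. Three special cases are *binary* utilities ($y_t\in\{0,1\}$, as for clicks or purchases), *noiseless* utilities, and independent *Gaussian* noise of a fixed positive variance.

**Goodness function.** Fix $1\ge w_1>\dots>w_N>0$. Let $G(U)=\sum_n w_nU_{(n)}$, where $U_{(n)}$ is the $n$-th smallest entry (Weymark, 1981). It is convenient to count from the richest agent, so we set
$$a_s=w_{N-s}\quad(0\le s<N),\qquad A_K=a_0+\dots+a_{K-1}.$$
The weights are *convex* if $a_{s+1}-a_s$ is non-decreasing. This includes the *geometric* weights $w_n=\rho^{n-1}$ with $0<\rho<1$, and the *classical* Gini weights $a_s\propto2s+1$.

**Performance measures.** Let $g_n(U,u)=G(U+ue_n)-G(U)$. The *gain* of agent $n$ in round $t$ is $g_n(U_t,v_{t,n})$. The fair regret is
$$\mathfrak R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_n g_n(U_t,v_{t,n})-g_{n_t}(U_t,v_{t,n_t}).$$
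A policy is *no-regret* on an instance if $\mathbb E\mathfrak R_T=o(T)$.

Call $z\in\mathbb R^N$ *feasible* if $z_n=\mathbb E[v_n\varphi_n(v)]$ for some map $\varphi$ from value vectors to distributions over agents. Let $\mathrm{OPT}$ be the supremum of $G$ over feasible vectors. By concavity, every policy has $\mathbb EG(U_{T+1})\le T\cdot\mathrm{OPT}$.

**Definition 1 (Price of fair regret).** For given weights and noise model, the *price* is the supremum of
$$\limsup_{T\to\infty}\frac{T\cdot\mathrm{OPT}}{\mathbb EG(U_{T+1})}$$
over instances with $\mathrm{OPT}>0$ and policies that are no-regret on them.

## 3. The Exact Price for Binary Utilities

For $1\le K\le N$ and $0\le s<N$, let
$$\Lambda_K(s)=\min(s,K)\,a_0+(K-s)^+a_s .$$
Define
$$M=\frac{A_N}{a_0+(N-1)a_1},\qquad C_K=\frac{A_K}{A_N}\sum_{s=0}^{N-1}\frac{a_s}{\Lambda_K(s)},\qquad P=\max\{M,C_1,\dots,C_N\}.$$
These numbers describe two opposite failures. In a *monopoly*, with ratio $M$, one agent receives everything. In a *lockstep cycle*, with ratio $C_K$, the totals stay equal but grow too slowly.

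**Theorem 1.** *For binary utilities and convex weights, the price is exactly $P$. More precisely:*

*(a) For every instance, policy and horizon,*
$$T\cdot\mathrm{OPT}\le P\cdot\mathbb EG(U_{T+1})+\frac{A_N}{Na_0}\,\mathbb E\mathfrak R_T+1 .$$

*(b) For every $0<P'<P$, there is an instance with at most $N$ item types and $\mathrm{OPT}>0$ on which every no-regret policy has $\limsup_T\mathbb EG(U_{T+1})/T\le\mathrm{OPT}/P'$.*

**Proof outline.** The successive agents to cross a utility level add $a_0,a_1,\dots$ to the goodness. A feasible vector bounds the time needed for each crossing. By convexity, it suffices to consider vectors that are constant on $K$ agents and zero elsewhere. Levels crossed by at least $K$ agents then have ratio at most $C_K$. All other levels but one have ratio at most $M$. For (b), we construct a monopoly and $N$ lockstep cycles in which each mistake can add only a bounded amount of welfare. Full proofs of all results are in Appendix A.

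**Corollary 1.** *For geometric weights, $P=\max\{M,C_N\}$, where*
$$M=\frac{1-\rho^N}{(1-\rho)(N-1+\rho)\rho^{N-2}},\qquad C_N=\sum_{s=0}^{N-1}\frac1{N-s+s\rho^s}.$$
*If $N\ge5$, then $P=M$ for every $\rho\in(0,1)$. For classical Gini weights, $P=\frac{2N}{3\sqrt3}+O(\log N)$.*

**Remark 1.** The hard instances are linear in one-hot item-agent features. With confidence parameter $1/T$, the algorithm OFD-UCB has expected fair regret $\tilde O(d\sqrt T)$ on $d$-dimensional linear instances (Verma et al., 2026, Theorem 1). Hence $P$ is its exact asymptotic competitive ratio for binary utilities. Their uniform baseline gives agent $n$ the rate $\mathbb Ev_n/N\ge z_n/N$ for every feasible $z$, so its ratio is at most $N$.

### 3.1 Which Agents Are Served

Let $S$ be a set of $k\ge1$ agents, let $B$ be its complement, and let $\eta>0$. Write $v^S_{[j]}$ for the $j$-th largest value within $S$. We consider two conditions, each required almost surely:
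$$a_0v^S_{[1]}\ge a_k\max_{n\in B}v_n+\eta\quad(\text{void if }B=\emptyset),\tag{Wall}$$
$$a_sv^S_{[s+1]}\ge a_0v^S_{[1]}+\eta\quad\text{for }1\le s<k.\tag{Cascade}$$

**Theorem 2.** *For binary utilities and any policy, the following hold almost surely. Under (Wall), every agent in $B$ has total at most $\mathfrak R_T/\eta$ after $T$ rounds. If (Cascade) also holds, any two totals in $S$ differ by at most $1+\mathfrak R_T/\eta$.*

**Proof outline.** An agent who raises the maximum of $B$ has at most $k$ agents ahead of it, so the step costs regret $\eta$. A similar count controls the spread of $S$.

Suppose the values are constant, with $v_1\ge\dots\ge v_N>0$. Suppose also that the weights are geometric and that $v_{s+1}\ne\rho^sv_1$ for all $s\ge1$. Both conditions then hold for $S=\{1,\dots,k\}$, where $k$ is the first index with $v_{k+1}<\rho^kv_1$, or $k=N$ if there is none. This is a threshold cascade of the kind studied by Granovetter (1978). In particular, a no-regret policy gives every agent a positive long-run rate if and only if
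$$\rho<\min_{1\le s<N}(v_{s+1}/v_1)^{1/s}.$$

**Remark 2.** Normalizing valuations does not prevent starvation. Take the equally likely types $(1,0,\frac12,\dots,\frac12)$ and $(0,1,\frac12,\dots,\frac12)$. All agents have the same mean value, yet (Wall) holds for $S=\{1,2\}$ whenever $\rho^2>\frac12$.

## 4. Other Noise Models

**Theorem 3.** *Under Gaussian noise and (Wall) with $B\ne\emptyset$, every policy satisfies*
$$\mathbb E\max_{t\le T+1,\;n\in B}U_{t,n}\le1+p^{-|B|}\Big(1+\frac2\eta\,\mathbb E\mathfrak R_T\Big),$$
*where $p>0$ depends only on $\eta$ and the variance.*

**Proof outline.** Given that $B$ reaches a level, with probability at least $p^{|B|}$ every member who reaches it lands just above it. Passing such a level costs regret. The constant is large, so this is a statement about the long run.

**Theorem 4.** *Let the weights be geometric.*

*(a) For noiseless utilities, the price lies between $M$ and $\big(1+\frac\rho{N-1}\big)M+N$.*

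*(b) For any $R$-sub-Gaussian noise and any policy,*
$$\mathbb EG(U_{T+1})\ge\rho^{N-1}\,T\cdot\mathrm{OPT}-\mathbb E\mathfrak R_T-\sqrt{N(1+R^2)T}.$$
*For Gaussian noise, the price lies between $M$ and $\rho^{-(N-1)}$.*

*Both lower bounds on the price hold for every no-regret policy, in the sense of Theorem 1(b).*

**Proof outline.** The lower bounds use the monopoly. For (a), we separate the rounds in which the sorted totals have a gap of at least one from those in which they do not. For (b), a smoothed version of $G$ serves as a potential that absorbs the noise.

For fixed $\rho$, part (a) shows that ordinary noiseless greedy allocation has i.i.d. competitive ratio $(1+O(1/N))M$ for Gini welfare. For the generalized means of Yang et al. (2026), that ratio is one.

## 5. Numerical Values

The table evaluates Corollary 1 at $\rho=0.85$. These are values of the formula, not simulations.

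| $N$ | 10 | 25 | 34 | 50 | 100 |
|---|---|---|---|---|---|
| Price | 1.99 | 11.1 | 35.6 | 327 | $5.5\times10^5$ |

With ten agents, half of the optimal welfare can be lost. At 34 agents the guarantee is already weaker than that of uniform allocation. If instead $\rho=e^{-c/N}$ for a fixed $c>0$, the price tends to $(e^c-1)/c$.

## 6. Conclusion

Sublinear fair regret guarantees a fixed fraction of the optimal Gini welfare, and on suitable instances it prevents any policy from obtaining more. For binary utilities and convex weights, that fraction is exactly $1/P$. It is exponentially small in the number of agents for fixed $\rho$, and bounded away from zero when $1-\rho=O(1/N)$. We have not determined the exact price for general non-convex weights or for the other noise models. Under Gaussian noise, our two bounds differ by a factor of at most $N/\rho$.

## References

- S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
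- S. Banerjee, V. Gkatzelis, A. Gorokh and B. Jin. Online Nash social welfare maximization with predictions. SODA, 2022.
- R. Busa-Fekete, B. Szörényi, P. Weng and S. Mannor. Multi-objective bandits: Optimizing the generalized Gini index. ICML, 2017.
- M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics*, 1984.
- V. Do, E. Dohmatob, M. Pirotta, A. Lazaric and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. ICLR, 2023.
- V. Do and N. Usunier. Optimizing generalized Gini indices for fairness in rankings. SIGIR, 2022.
- M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 1978.
- M. Kapralov, I. Post and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. SODA, 2013.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
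- R. H. L. Sim, Y. Zhang, B. K. H. Low and P. Jaillet. Collaborative Bayesian optimization with fair regret. ICML, 2021.
- A. L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Operations Research*, 2005.
- P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 2001.
- A. Verma, I. Saha, M. Yokoo and B. K. H. Low. Keep everyone happy: Online fair division of numerous items with few copies. ICML, 2026. arXiv:2408.12845.
- J. A. Weymark. Generalized Gini inequality indices. *Mathematical Social Sciences*, 1981.
- Z. Yang, R. Kumar and C. Kroer. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469, 2026.

## A. Welfare Analysis

Let $\mathcal F_t$ be the history before item $t$ arrives, and let $\Delta_t=G(U_{t+1})-G(U_t)$. Let $s_n(U)=|\{m:U_m>U_n\}|$ be the number of agents ahead of $n$. Write $\Pi$ for the convex hull of the permutations of $w$. We begin with three lemmas.

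**Lemma 1.** *We have $G(U)=\min_{\mu\in\Pi}\langle\mu,U\rangle$ and, for $u\ge0$,*
$$g_n(U,u)=\int_0^u a_{|\{m\,:\,U_m>U_n+y\}|}\,dy.\tag{1}$$
*Consequently:*

1. *The slope of $g_n(U,\cdot)$ lies in $[a_0,a_{s_n(U)}]$.*
2. *If $U_m\le U_n$, then $g_m(U,u)\ge g_n(U,u)$.*
3. *If $U$ is integral and $u\le1$, then $g_n(U,u)=a_{s_n(U)}u$.*

*Proof.* The first identity is the rearrangement inequality. Away from ties, the derivative of $G$ in coordinate $n$ is $a_s$ when $s$ agents are ahead of $n$. Integrating gives (1), and the three consequences follow from it. ∎

Fix a feasible $z$ with $\Gamma=G(z)>0$. It suffices to prove our guarantees with $\Gamma$ in place of $\mathrm{OPT}$. Sort $z$ as $z_{[1]}\ge\dots\ge z_{[N]}$, put $z_{[N+1]}=0$, and define
$$\theta_K=A_K(z_{[K]}-z_{[K+1]})/\Gamma.$$
These numbers are non-negative, and they sum to one by summation by parts. Let $L_K(\lambda)$ be the sum of the $K$ smallest entries of $\lambda$.

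**Lemma 2.** *For every fixed $\lambda\in\mathbb R_+^N$,*
$$\mathbb E\max_n\lambda_nv_n\ge\Gamma\sum_{K=1}^N\theta_K\frac{L_K(\lambda)}{A_K}.$$

*Proof.* The left side is at least $\mathbb E\sum_n\lambda_nv_n\varphi_n(v)=\langle\lambda,z\rangle$. Write $z=\sum_K(z_{[K]}-z_{[K+1]})\mathbf 1_{S_K}$, where $S_K$ indexes the $K$ largest entries of $z$. Then use $\langle\lambda,\mathbf 1_{S_K}\rangle\ge L_K(\lambda)$. ∎

Note that $\Lambda_K(j)$ is the value of $L_K$ on the vector with $j$ entries $a_0$ and $N-j$ entries $a_j$. Always $\Lambda_K(j)\ge Ka_0$, with equality for $j\ge K$. For convex weights and $1\le j<K$,
$$\Lambda_K(j)\ge Ka_0+j(K-j)(a_1-a_0)\ge a_0+(K-1)a_1\ge A_K/M.\tag{2}$$
The last step holds because $A_K/(a_0+(K-1)a_1)$ is non-decreasing in $K$. Indeed, it is the mediant of the non-decreasing fractions $a_0/a_0,\ a_1/a_1,\ a_2/a_1,\dots,a_{K-1}/a_1$.

**Lemma 3.** *Let the utilities be binary and the weights convex, and put $\lambda_t=(a_{s_n(U_t)})_n$. For every $K$ and every trajectory,*
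$$\sum_{t=1}^T\frac{A_K\Delta_t}{L_K(\lambda_t)}\le P\cdot G(U_{T+1})+1.$$

*Proof.* If exactly $j<N$ totals lie above some threshold, each remaining agent has at least $j$ agents ahead. In that case
$$L_K(\lambda_t)\ge\Lambda_K(j).\tag{3}$$

Let $m_h=|\{n:U_{T+1,n}>h\}|$ for integers $h\ge-1$, so that $m_{-1}=N$. A *step at level $h$* is a round in which an agent moves from $h$ to $h+1$. Only such rounds contribute to the sum.

Number the $m_h$ steps at level $h$ in time order as $s=0,\dots,m_h-1$. Just before step $s$, exactly $s$ agents are above $h$. Thus $\Delta_t=a_s$, and (3) holds with $j=s$. In particular, $G(U_{T+1})=\sum_{h\ge0}A_{m_h}$, where $A_0=0$. We bound the contribution of each level.

*Case $m_h\ge K$.* The contribution is at most $A_{m_h}$ times the $a_s$-weighted average of $A_K/\Lambda_K(s)$ over $s<m_h$. The same average over all $s<N$ is $C_K$. The omitted terms have $s\ge K$, so they take the largest possible value, $A_K/(Ka_0)$. The contribution is therefore at most $C_KA_{m_h}$.

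*Case $m_{h-1}<K$.* Before each step at level $h$, the number $j$ of agents with total at least $h$ satisfies $1\le j\le m_{h-1}<K$. By (2) and (3), the contribution is at most $MA_{m_h}$.

*Case $m_h<K\le m_{h-1}$.* This occurs for exactly one $h$. The steps with $s\ge1$ satisfy (2) and (3) with $j=s$. Step $0$, if present, contributes at most $A_K/K\le1$. The contribution is at most $MA_{m_h}+1$.

Summing over levels proves the lemma. ∎

### A.1 Proof of Theorem 1

**Part (a).** By Lemma 1, the gain of agent $n$ is $\lambda_{t,n}v_{t,n}$, and $\Delta_t=\lambda_{t,n_t}y_t$. Since $v_t$ is independent of $\mathcal F_t$, Lemma 2 gives
$$\mathbb E[\Delta_t+r_t\mid\mathcal F_t]=\mathbb E\big[\max_n\lambda_{t,n}v_{t,n}\mid\mathcal F_t\big]\ge\Gamma\ell_t,\qquad \ell_t=\sum_K\theta_K\frac{L_K(\lambda_t)}{A_K}.$$
The number $\ell_t$ is $\mathcal F_t$-measurable, and $\ell_t\ge\min_KKa_0/A_K=Na_0/A_N$. Dividing by $\ell_t$ and summing yields
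$$T\Gamma\le\mathbb E\sum_t\frac{\Delta_t}{\ell_t}+\frac{A_N}{Na_0}\mathbb E\mathfrak R_T.$$
Jensen's inequality gives $1/\ell_t\le\sum_K\theta_KA_K/L_K(\lambda_t)$. As $\Delta_t\ge0$, applying Lemma 3 for each $K$ proves (a).

**Part (b), monopoly.** Take the single type $v=(1,c,\dots,c)$, where $c=(1-\varepsilon)a_0/a_1$ and $0<\varepsilon<1$. Equalizing the agents' rates shows that
$$\mathrm{OPT}\ge\frac{A_N}{1+(N-1)/c}\ge(1-\varepsilon)a_0M.$$
Assigning weight $a_0$ to agent 1 in the first identity of Lemma 1 gives, in every noise model,
$$\mathbb EG(U_{T+1})\le a_0T+A_N\,\mathbb E\max_{n\ge2}U_{T+1,n}^+.\tag{4}$$
Condition (Wall) holds with $S=\{1\}$ and $\eta=\varepsilon a_0$. By Theorem 2, proved independently below, the last term of (4) is $o(T)$ for every no-regret policy. The asymptotic ratio is thus at least $(1-\varepsilon)M$.

**Part (b), lockstep.** Fix $K$, and choose $\varepsilon>0$ with $1-N\varepsilon>a_0/a_1$. Draw a type $i$ uniformly from $\{1,\dots,K\}$, with values
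$$v^i_n=\begin{cases}1-n\varepsilon,&n\le i,\\ a_0/a_{n-1},&n>i.\end{cases}$$
Giving type $i$ to agent $i$ shows that $\mathrm{OPT}\ge(1-N\varepsilon)A_K/K$.

For each type, the values are below one and strictly decreasing in $n$, and $a_sv_{s+1}\ge a_0$ for $s\ge1$. Moreover,
$$\mathbb Ev_{s+1}\le\frac{\Lambda_K(s)}{Ka_s}\qquad(0\le s<N).\tag{5}$$

Call a round a *mistake* if $r_t>0$. Only finitely many values of $r_t$ are possible, so the number $D$ of mistakes satisfies $\mathbb ED=o(T)$. Say that the state is in *pattern $s$*, for $0\le s<N$, if for some $h$ the agents $1,\dots,s$ have total $h+1$ and the others have total $h$. Two facts describe the dynamics.

1. *Unless all totals are equal, selecting a richest agent is a mistake.* Suppose $s<N$ agents are richest. Their gains are below $a_0$. One of the agents $1,\dots,s+1$ is not richest, and its gain is at least $a_sv_{s+1}\ge a_0$.
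2. *In pattern $s$, selecting anyone but agent $s+1$ is a mistake.* Fact 1 excludes the agents $n\le s$. The other gains are $a_sv_n$, which strictly decrease in $n$.

End an *epoch* whenever an increment makes all totals equal. By Fact 1, an epoch with $j$ mistakes raises the maximum total by at most $1+j$, which is at most $2j$ if $j\ge1$. Let $Z$ count the completed epochs without mistakes. Then
$$G(U_{T+1})\le A_N\max_nU_{T+1,n}\le A_N(Z+2D+1).$$

By Fact 2, each of these $Z$ epochs contains, for every $s$, an increment of agent $s+1$ from pattern $s$. Let $T_s$ be the number of rounds that start in pattern $s$. Given $\mathcal F_t$, such a round produces that increment with probability at most $\mathbb Ev_{s+1}$, whatever the policy. Hence $\mathbb EZ\le\mathbb ET_s\cdot\mathbb Ev_{s+1}$. By (5),
$$T\ge\sum_s\mathbb ET_s\ge\mathbb EZ\cdot K\sum_s\frac{a_s}{\Lambda_K(s)}=\mathbb EZ\cdot\frac{KC_KA_N}{A_K}.$$
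Therefore $\mathbb EG(U_{T+1})\le TA_K/(KC_K)+o(T)$, and the asymptotic ratio is at least $(1-N\varepsilon)C_K$.

Choosing the construction that corresponds to $P$, with $\varepsilon$ small enough, proves (b). ∎

### A.2 Proof of Corollary 1

The quantities $M$ and $C_K$ do not change when the weights are scaled. For geometric weights we may therefore take $a_s=q^s$, with $q=1/\rho$. Put $Y=1+(N-1)q$, so that $M=A_N/Y$. The stated formulas for $M$ and $C_N$ follow by substitution.

*Case $K\le N-2$.* By convexity, the mean of $q,\dots,q^{N-2}$ is at most the mean of $1,q,\dots,q^{N-1}$. Hence
$$C_K\le\frac{A_K}K\le\frac{A_{N-2}}{N-2}\le\frac{A_N}{Nq}\le M.$$

*Case $K=N-1$.* Write $A=A_K$, so that $A_N=1+qA$. We have $\Lambda_K(0)=\Lambda_K(K)=K$, and (2) gives $\Lambda_K(s)\ge1+(K-1)q$ for the other $s$. This yields
$$C_K\le\frac AK\left[1-\frac{(A-1)(K-1)(q-1)}{(1+qA)(1+(K-1)q)}\right],\qquad M=\frac AK\left[1-\frac{A-K}{A(1+Kq)}\right].$$
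Summing $q(q^s-1)\le(K-1)(q-1)q^s$ over $1\le s<K$ gives
$$q(A-K)\le(A-1)(K-1)(q-1).$$
Also $(1+qA)(1+(K-1)q)\le qA(1+Kq)$, since this is equivalent to $1+(K-1)q\le q^2A$, and $A\ge K$. Together these give $C_K\le M$.

*Case $K=N$.* We have
$$M-C_N=\sum_{s=0}^{N-1}\frac{q^s(\Lambda_N(s)-Y)}{Y\Lambda_N(s)}.$$
The term with $s=0$ equals $-(N-1)(q-1)/(NY)$. For $s\ge1$ we have $\Lambda_N(s)\le Nq^s$, and the first inequality in (2) gives $\Lambda_N(s)-Y\ge(q-1)(s-1)(N-1-s)\ge0$. Hence
$$M-C_N\ge\frac{q-1}{NY}\left[\binom{N-1}3-(N-1)\right],$$
which is non-negative for $N\ge5$.

For classical weights take $a_s=2s+1$. Then $A_K=K^2$ and $M=N/3+O(1)$. In $C_K$, the terms with $s\ge K$ contribute exactly $K(1-K^2/N^2)$. The others contribute at most $\sum_{s<K}1/(K-s)\le1+\log N$. The maximum of $K(1-K^2/N^2)$ is $2N/(3\sqrt3)+O(1)$, attained near $K=N/\sqrt3$. Since $2/(3\sqrt3)>1/3$, the claim follows. ∎

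### A.3 Proof of Theorem 2

Let $H$ be the largest final total in $B$, with $H=0$ if $B$ is empty. Exactly $H$ rounds raise the maximum of $B$. In each of them only members of $S$ can be ahead of the recipient, so its gain is at most $a_k\max_{n\in B}v_n$. Some member of $S$ has gain at least $a_0v^S_{[1]}$. By (Wall), each of these rounds has regret at least $\eta$, so $H\le\mathfrak R_T/\eta$.

Now assume (Cascade) as well. Call a round *widening* if it raises the maximum of $S$ while the totals in $S$ are not all equal. Counting from the last time they were equal, their final spread is at most one plus the number of widening rounds. At most $H$ widening rounds start from a level below $H$, since these levels are distinct.

In any other widening round nobody is ahead of the recipient, so its gain is at most $a_0v^S_{[1]}$. Suppose $s$ members of $S$ share the maximum, where $1\le s<k$. One of the remaining members has value at least $v^S_{[s+1]}$ and at least $s$ agents ahead. By (Cascade), the regret is at least $\eta$.

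These rounds are distinct from the $H$ rounds charged earlier, so there are at most $\mathfrak R_T/\eta-H$ of them. The total number of widening rounds is thus at most $\mathfrak R_T/\eta$. ∎

### A.4 Proof of Theorem 3

Let $\delta=\eta/2$, which is at most $1/2$ by (Wall). Put $b=|B|$ and
$$p=\Pr(\xi\le-1+\delta\mid\xi\ge-1)>0.$$
Let $H\ge0$ be the running maximum in the statement, and fix an integer $h\ge1$. An *arrival* is a round $t\le T$ in which a member of $B$ reaches a total of at least $h$ for the first time. It is *soft* if the new total is at most $h+\delta$. Call $h$ a *barrier* if there is at least one arrival and all arrivals are soft.

**Barriers are frequent.** Condition on the past, the item, and the choice of an agent $n\in B$ who has not yet arrived. An arrival occurs exactly when $\xi_t\ge\zeta$, where $\zeta=h-U_{t,n}-v_{t,n}>-1$. It is soft when also $\xi_t\le\zeta+\delta$. The Gaussian tail function is log-concave, so $\Pr(\xi\le\zeta+\delta\mid\xi\ge\zeta)$ is non-decreasing in $\zeta$. It is therefore at least $p$.

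Let $X_j$ be the event that at least $j$ arrivals occur and the first $j-1$ are soft. Let $X'_j\subseteq X_j$ require the $j$-th to be soft too. Summing over the time of the $j$-th arrival gives $\Pr(X'_j)\ge p\Pr(X_j)$.

Let $W$ be the event that $h$ is a barrier. Then $W\cap X_j$ is the disjoint union of $X'_j\setminus X_{j+1}$ and $W\cap X_{j+1}$. Also $X_{j+1}\subseteq X'_j$ and $X_{b+1}=\emptyset$. Backward induction gives
$$\Pr(W\cap X_j)\ge p^{b-j}\Pr(X_j')\ge p^{b-j+1}\Pr(X_j).$$
Taking $j=1$ shows that $\Pr(W)\ge p^b\Pr(H\ge h)$. The expected number of barriers is thus at least $p^b\,\mathbb E\lfloor H\rfloor$.

**Passing a barrier costs regret.** Suppose $h$ is a barrier and $H>h+\delta$. Let $n$ be the first member of $B$ to exceed $h+\delta$. Its arrival was soft, so it must have been selected again afterwards. At the start of the first such round, $U_{t,n}\in[h,h+\delta]$ and all totals in $B$ are at most $h+\delta$.

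The integrand in (1) is then at most $1$ for $y<\delta$, and at most $a_k$ for $y\ge\delta$. So the gain of $n$ is at most $\delta+a_kv_{t,n}$, and (Wall) gives $r_t\ge\eta-\delta=\delta$.

The intervals $[h,h+\delta]$ are disjoint, so different barriers give different rounds. All barriers but possibly one satisfy $H>h+\delta$. Hence $p^b\,\mathbb E\lfloor H\rfloor\le1+\mathbb E\mathfrak R_T/\delta$, which proves the theorem. ∎

### A.5 Proof of Theorem 4

**Lower bounds.** Use the monopoly instance. Under Gaussian noise, Theorem 3 makes the last term of (4) equal to $o(T)$.

Without noise, the totals of agents $2,\dots,N$ are multiples of $c$. Their maximum therefore rises only when an agent attaining it is selected. That agent has gain at most $a_1c=(1-\varepsilon)a_0$, so the regret is at least $\varepsilon a_0$. Again the last term of (4) is $o(T)$. In both models the ratio is at least $(1-\varepsilon)M$.

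**Upper bound in (a).** Put $Q=A_{N-1}/((N-1)a_0)$. The identity
$$M=\frac{\rho+(N-1)Q}{\rho+N-1}$$
and the bound $Q\ge1$ give $M\le Q\le(1+\frac\rho{N-1})M$. Also $Ka_0/A_K\ge1/Q$ for $K<N$.

Call a round *split* if two consecutive entries of the sorted vector $U_t$ differ by at least one. Suppose $j$ agents lie above this gap. By (1), the gains are at least $a_0v_n$ above the gap and at least $a_jv_n$ below it. Lemma 2, together with (2) for $K=N$, gives $\mathbb E[\Delta_t+r_t\mid\mathcal F_t]\ge\Gamma/Q$.

In an unsplit round, Lemma 2 with $\lambda=a_0\mathbf 1$ gives the lower bound $(1-\theta_N)\Gamma/Q$. Let $T'$ count the unsplit rounds. Since $\theta_N\Gamma=A_Nz_{[N]}$,
$$T\Gamma\le Q\big(\mathbb EG(U_{T+1})+\mathbb E\mathfrak R_T\big)+A_Nz_{[N]}\,\mathbb ET'.\tag{6}$$

Let $m$ be the poorest agent of smallest index before round $t$. By Lemma 1,
$$g_m(U_t,v_{t,m})-r_t\le g_{n_t}(U_t,v_{t,n_t})\le g_m(U_t,v_{t,n_t}).$$
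Hence $v_{t,m}\le y_t+r_t/a_0$. Moreover, $\mathbb E[v_{t,m}\mid\mathcal F_t]\ge z_m\ge z_{[N]}$.

Let $\tau$ be the last unsplit round. The entries of $U_\tau$ differ by less than $N-1$, so
$$\sum_{t\text{ unsplit}}y_t\le1+\sum_nU_{\tau,n}\le N\min_nU_{\tau,n}+N^2\le\frac N{A_N}G(U_{T+1})+N^2.$$
Combining these facts,
$$A_Nz_{[N]}\,\mathbb ET'\le N\,\mathbb EG(U_{T+1})+A_NN^2+\frac{A_N}{a_0}\mathbb E\mathfrak R_T.$$
Substituting in (6) bounds the price by $Q+N$.

**Upper bound in (b).** For $\beta>0$, define
$$\Psi(U)=\min_{\mu\in\Pi}\Big\{\langle\mu,U\rangle+\frac\beta2\|\mu\|_2^2\Big\}.$$
Then $G\le\Psi\le G+\beta N/2$. The gradient of $\Psi$ is the unique minimizer $\mu(U)$, and it is $1/\beta$-Lipschitz (Nesterov, 2005, Theorem 1).

If $U_m>U_n$, then $\mu_m(U)\le\mu_n(U)$, since otherwise swapping these two coordinates would lower the objective. Any $s+1$ coordinates of a point of $\Pi$ sum to at least $A_{s+1}$. With $s=s_n(U)$ and $\bar w=A_N/N\le1$, it follows that
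$$\mu_n(U)\ge\frac{A_{s+1}}{s+1}=a_s\,\frac{1+\rho+\dots+\rho^s}{s+1}\ge\bar w\,a_s .$$
Lemma 1 now gives
$$\mu_{n_t}(U_t)\,v_{t,n_t}\ge\bar w\,g_{n_t}(U_t,v_{t,n_t})\ge\bar w\,a_0\max_nv_{t,n}-r_t.$$
Since $\bar w\mathbf 1\in\Pi$, we have $\mathrm{OPT}\le\bar w\,\mathbb E\max_nv_n$. Smoothness and $\mathbb Ey_t^2\le1+R^2$ therefore yield
$$\mathbb E[\Psi(U_{t+1})-\Psi(U_t)]\ge a_0\,\mathrm{OPT}-\mathbb Er_t-\frac{1+R^2}{2\beta}.$$
Sum over $t$, and use $\Psi(0)\ge0$, $\Psi\le G+\beta N/2$ and $a_0=\rho^{N-1}$. The choice $\beta=\sqrt{(1+R^2)T/N}$ gives the stated inequality. ∎
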